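# The rate of the shrinking projection method with nonsummable errors on finite-dimensional domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of the shrinking projection method on a domain of finite dimension $d$, assuming no error bound for the mapping. For a firmly nonexpansive mapping $T:C\to H$ with a fixed point and exact projections, the classical estimate for the best residual after $n$ steps is $O(n^{-1/2})$. We show that the worst-case exponent exceeds $1/2$ in every finite dimension, and that the excess is $e^{-\Theta(d)}$. The rate is $1/n$, up to a logarithm, in dimension two, but is no better than $n^{-6/7}$ in dimension three. The general upper bound extends to mappings of type (P) in smooth Banach spaces under a power-type convexity condition. It then controls the part of the residual above the level set by the errors, which may be nonsummable.

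*Key words and phrases.* Shrinking projection method, type (P), generalized projection, error term, worst-case rate.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to H$ is firmly nonexpansive if
$$\langle (x-Tx)-(y-Ty),Tx-Ty\rangle\ge0\qquad(x,y\in C).$$
Suppose that its fixed point set $F(T)$ is nonempty. The shrinking projection method of Takahashi, Takeuchi and Kubota [15] retains every half-space obtained by evaluating $T$, and projects a fixed anchor onto their intersection. Kimura [9] observed that these projections may carry nonsummable errors. Ibaraki and Kimura [7] and Ibaraki and Kajiba [6] developed this observation in Banach spaces. The Hilbert space case reads as follows.

**Theorem 1.1 (Ibaraki–Kajiba [6]).** *Suppose also that $C$ is bounded. Let $u\in H$, $x_1\in C_1=C$, $\delta_n\ge 0$, and*
$$C_{n+1}=\{z\in C_n:\langle Tx_n-z,x_n-Tx_n\rangle\ge0\},$$
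$$x_{n+1}\in C_{n+1},\qquad \|u-x_{n+1}\|^2\le d(u,C_{n+1})^2+\delta_{n+1}.$$
*Then $\limsup_n\|x_n-Tx_n\|\le\limsup_n\sqrt{\delta_n}$. If $\delta_n\to0$, then $x_n\to P_{F(T)}u$.*

This theorem does not say how many steps are needed to approach the promised residual. For exact projections, the standard argument for methods of this kind (see [3]) gives
$$\sum_{n\ge2}\|x_n-Tx_n\|^2\le d(u,F(T))^2.\tag{1.1}$$
Further rates are known for related methods under regularity assumptions. Pang [14] assumes a linear metric inequality. Oustry and Cerulli [13] assume a Slater condition and nearly most violated cuts. For general firmly nonexpansive mappings, we know of no earlier improvement of the exponent in (1.1) that holds in every finite dimension.

In this paper, we obtain such an improvement and show that it must decay exponentially with the dimension. Put
$$\omega_d(n)=\sup\frac{\min_{2\le k\le n+1}\|x_k-Tx_k\|}{d(u,F(T))},$$
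where the supremum is over all data in Theorem 1.1 with $\dim C\le d$, $u\notin F(T)$ and all $\delta_k=0$. Here $\dim C$ is the dimension of the affine hull of $C$.

**Theorem 1.2.** *The following hold for all $n\in\mathbb N$, with positive constants $c,c'$ depending only on the dimension.*

1. *$c/n\le\omega_2(n)\le c'\log(n+1)/n$.*
2. *$\omega_3(n)\ge c\,n^{-6/7}$.*
3. *For every $d$, we have $c\,n^{-1/\underline p_d}\le\omega_d(n)\le c'n^{-1/\overline p_d}$, where*
$$\underline p_d=2-\tfrac32\left(\tfrac34\right)^{\lfloor (d-1)/4\rfloor},\qquad \overline p_d=2-3^{1-d}.$$

The upper bounds are proved in a stronger form: we allow errors and count all steps with a large residual. The examples for the lower bounds depend on $n$. Those for (2) are self-mappings of $\mathbb R^3$. Those for (3) are proximal mappings on $\mathbb R^{d+1}$ restricted to a polytope; as Theorem 1.1 permits, they do not map the polytope into itself. We do not determine the exact exponent for any $d\ge3$.

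Three known ideas enter the proofs. The mean width of the remaining path was used as a potential for self-contracted curves in [11, 4]. The cap argument in Theorem 3.3 follows the ideas of Dudley [5]. Realizing finite data by a convex function is the interpolation technique of [16]. The main new steps are the dimension reduction in Lemma 3.1 and the recursive construction in Lemma 5.2.

## 2. Preliminaries

Let $E$ be a smooth Banach space with duality mapping $J$, and put
$$V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad V(K,y)=\inf_{x\in K}V(x,y).$$
Let $C\subset E$ be nonempty, closed and convex, with $\dim C\le d$. A mapping $T:C\to E$ is of type (P) [2] if
$$\langle Tx-Ty,J(x-Tx)-J(y-Ty)\rangle\ge0\qquad(x,y\in C).$$
In a Hilbert space this is firm nonexpansiveness.

Given such a mapping with $F(T)\ne\emptyset$, a point $u\in E$ and numbers $\delta_n\ge0$, the scheme of [6] starts from $x_1\in C_1=C$ and takes
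$$\begin{aligned}
&C_{n+1}=\{z\in C_n:\langle Tx_n-z,J(x_n-Tx_n)\rangle\ge0\},\\
&x_{n+1}\in C_{n+1},\qquad V(x_{n+1},u)\le V(C_{n+1},u)+\delta_{n+1}.
\end{aligned}\tag{2.1}$$
Each $C_n$ contains $F(T)$. We write $r_n=\|x_n-Tx_n\|$. If $r_n>0$, the functional $j_n=J(x_n-Tx_n)/r_n$ has norm one and satisfies
$$\langle z-x_n,j_n\rangle\le-r_n\qquad(z\in C_{n+1}).\tag{2.2}$$

Let $\bar x_n$ minimize $V(\cdot,u)$ on $C_n$. The basic inequality for the generalized projection [1] is
$$V(z,\bar x_n)\le V(z,u)-V(\bar x_n,u)\qquad(z\in C_n).\tag{2.3}$$

Our convexity condition is that, for some $q\ge2$ and $\gamma>0$,
$$V(x,y)\ge\gamma\|x-y\|^q\qquad(x,y\in C).\tag{2.4}$$
It holds in Hilbert spaces with $q=2$ and $\gamma=1$. It also holds on bounded subsets of $L^s$, $1<s<\infty$, with $q=\max\{s,2\}$; see [17].

We shall use three classical results. Euclidean norms are denoted by $|\cdot|$.

**Lemma 2.1 (John [8]).** *Every normed space of dimension at most $d$ has a Euclidean norm with $|x|\le\|x\|\le\sqrt d\,|x|$.*

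**Lemma 2.2 (Kirszbraun [10], applied to $2T-I$).** *A firmly nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a firmly nonexpansive extension to $\mathbb R^d$.*

**Lemma 2.3 (Moore [12]).** *Let $m\ge2$ be a power of two. There is an $m^2$-periodic sequence $\{\eta_a\}$ which visits each point of $\{0,\dots,m-1\}^2$ once per period and satisfies $|\eta_a-\eta_b|^2\le20|a-b|$.*

This sequence is the closed version of Hilbert's curve. The estimate holds because consecutive aligned blocks of $4^i$ terms fill adjacent squares of side $2^i$.

## 3. Approximation theorems for the mappings of type (P)

Fix $q\ge2$. A *chain* of length $N\ge1$ in $\mathbb R^d$ consists of points $z_0,\dots,z_N$, unit vectors $v_0,\dots,v_{N-1}$ and numbers $t_0\le\dots\le t_N$ such that
$$\langle v_k,z_m-z_k\rangle\le-1,\qquad |z_m-z_k|^q\le t_m-t_k\qquad(k<m).$$
Its *cost* is $\Phi=t_N-t_0$. Every step has length at least one, so $N\le\Phi$. In finite dimensions this can be improved by a power.

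**Lemma 3.1.** *Put $A_d=\frac q{q-1}\left(\frac{q+1}{q-1}\right)^{d-1}$. Every chain in $\mathbb R^d$ satisfies*
$$N\le c_d\,\Phi^{1-1/A_d},$$
*where $c_d$ depends only on $d$ and $q$.*

*Proof.* Put $\sigma=\Phi/N\ge1$. The assertion is equivalent to an estimate $\Phi\le c\,\sigma^{A_d}$. We argue by induction on $d$; when $d=1$, all conditions indexed by $e$ below are vacuous.

For $1\le e<d$, choose a constant $b_e\ge4d$ with $b_e^{1/A_e}>8d\,2^qc_e$. Put
$$\Phi_e=b_e\sigma^{A_e},\qquad \Delta_e=\Phi_e^{1/q},\qquad L_e=\left\lfloor\frac{\Phi_e}{4d\sigma}\right\rfloor\ge\frac{\Phi_e}{8d\sigma}.$$
If $N\le4L_e$ for some $e$, then $\Phi\le\Phi_e\le b_e\sigma^{A_d}$, as required. So we assume $N>4L_e$ for all $e$.

Call $k\in\{0,\dots,N-1\}$ *good* if $k\ge L_e$ and $t_k-t_{k-L_e}\le\Phi_e$ for every $e$. Since
$$\sum_{k\ge L_e}(t_k-t_{k-L_e})\le L_e\Phi,$$
the second condition fails, for a given $e$, at no more than $N/(4d)$ indices. Hence at least $N/2$ indices are good.

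Let $k$ be good and let $W$ be a subspace of dimension $e$. We claim that
$$d(v_j,W)\ge\frac1{2\Delta_e}\quad\text{for some }j\in[k-L_e,k-1].\tag{3.1}$$
Suppose not, and let $P$ be the orthogonal projection onto $W$. For $k-L_e\le j<m\le k$ we have $|z_m-z_j|\le\Delta_e$, and therefore
$$\langle Pv_j,Pz_m-Pz_j\rangle\le-\tfrac12.$$
Thus the points $2Pz_j$, the vectors $Pv_j/|Pv_j|$ and the numbers $2^qt_j$ form a chain of length $L_e$ in $W$. The induction hypothesis yields
$$L_e\le2^qc_e\Phi_e^{1-1/A_e}=\frac{2^qc_e\Phi_e}{b_e^{1/A_e}\sigma}<\frac{\Phi_e}{8d\sigma}.$$
This contradiction proves (3.1).

For a good $k$, put $w_0=v_k$. For $e=1,\dots,d-1$, let $w_e=v_j$ be given by (3.1) with $W=\operatorname{span}\{w_0,\dots,w_{e-1}\}$. For every $m>k$,
$$\langle w_e,z_m-z_k\rangle=\langle v_j,z_m-z_j\rangle+\langle v_j,z_j-z_k\rangle\le\Delta_e.$$
Consequently $\langle w,z_m-z_k\rangle\le-1/2$ for all $m>k$ and all $w$ in
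$$\Omega_k=\Big\{\sum_{e=0}^{d-1}\lambda_ew_e:\ 1\le\lambda_0\le2,\ \ 0\le\lambda_e\le\frac1{2d\Delta_e}\ \ (e\ge1)\Big\}.$$
This parallelepiped lies in the ball $B$ of radius three about the origin. By (3.1), its volume is at least $\prod_{e=1}^{d-1}(4d\Delta_e^2)^{-1}$.

Define $h_k(w)=\max_{m\ge k}\langle w,z_m\rangle$. These functions decrease with $k$, and $h_0-h_N\le3\Phi^{1/q}$ on $B$. For good $k$, we have $h_k-h_{k+1}\ge1/2$ on $\Omega_k$. Integrating over $B$ and summing over $k$, we obtain
$$N\le c\,\Phi^{1/q}\prod_{e=1}^{d-1}\Delta_e^2.$$
Since $N=\Phi/\sigma$, this gives
$$\Phi^{q-1}\le c'\sigma^{\,q+2(A_1+\dots+A_{d-1})}=c'\sigma^{(q-1)A_d},$$
which is the required estimate. $\square$

**Theorem 3.2.** *Let $E$ be a smooth Banach space, and let $C$ be a closed convex subset with $\dim C\le d$ that satisfies (2.4). Let $T:C\to E$ be of type (P) with $F(T)\neq\emptyset$, and generate $\{x_n\}$ by (2.1). Put*
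$$p=q-(q-1)\Big(\frac{q-1}{q+1}\Big)^{d-1},\qquad \rho_n=\Big(\frac{\delta_n}\gamma\Big)^{1/q},\qquad D=\Big(\frac{V(F(T),u)}\gamma\Big)^{1/q}.$$
*Then, for every $\varepsilon>0$,*
$$\#\{n\ge2:\|x_n-Tx_n\|\ge\rho_n+\varepsilon\}\le c\,(D/\varepsilon)^p,$$
*where $c$ depends only on $d$ and $q$.*

*Proof.* Put $\varphi_n=V(\bar x_n,u)/\gamma\in[0,D^q]$. From (2.3) and (2.4), for $2\le n<m$,
$$\|x_n-\bar x_n\|\le\rho_n,\qquad \|\bar x_m-\bar x_n\|^q\le\varphi_m-\varphi_n.$$
If $n$ is one of the indices being counted, then (2.2) gives
$$\langle z-\bar x_n,j_n\rangle\le-\varepsilon\qquad(z\in C_{n+1}).\tag{3.2}$$

Take such indices $n_0<\dots<n_{N-1}$, and put $n_N=n_{N-1}+1$. Equip $\operatorname{span}(C-C)$ with the Euclidean norm of Lemma 2.1. The restriction of each $j_{n_k}$ is nonzero and has Euclidean norm at most $\sqrt d$. Its normalization $v_k$, together with
$$z_k=\frac{\sqrt d}\varepsilon(\bar x_{n_k}-\bar x_{n_0}),\qquad t_k=\Big(\frac{\sqrt d}\varepsilon\Big)^q\varphi_{n_k},$$
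defines a chain of cost at most $(\sqrt d\,D/\varepsilon)^q$. Since $p=q(1-1/A_d)$, Lemma 3.1 gives the result. $\square$

The residuals tend to zero even when the errors do not. Below the error level, however, a different exponent appears.

**Theorem 3.3.** *Let $E$ be smooth, let $C$ be bounded, closed and convex with $\dim C\le d$, and let $T:C\to E$ be of type (P) with $F(T)\ne\emptyset$. For arbitrary $\{\delta_n\}$ and every $\varepsilon>0$, the scheme (2.1) satisfies*
$$\#\{n:\|x_n-Tx_n\|\ge\varepsilon\}\le c\,(1+\operatorname{diam}C/\varepsilon)^{(d+1)/2},$$
*where $c$ depends only on $d$. For any constant error $\delta_n=\delta>0$, the exponent is optimal in $\mathbb R^d$.*

*Proof.* Rescale the counted points $x_n$ as in the preceding proof. We obtain points $z_k$ and unit vectors $v_k$ with $\langle v_k,z_m-z_k\rangle\le-1$ for $m>k$. The points have diameter at most $\Delta=1+\sqrt d\operatorname{diam}C/\varepsilon$. The cap
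$$\{y:|y-z_k|\le\Delta,\ \langle v_k,y-z_k\rangle>\Delta-1\}$$
misses the ball of radius $\Delta$ about every later point. So these caps are disjoint. Each has volume at least $c\Delta^{(d-1)/2}$, and all lie in one ball of radius $2\Delta$. This proves the estimate.

For optimality, let $C$ be the ball of radius $\rho=\sqrt\delta/2$ about the origin, and let $u\in C$. Every point of $C_{n+1}$ is then an admissible choice of $x_{n+1}$. For $\varepsilon\le\rho/2$, let $T$ be the proximal mapping of $\varepsilon|\cdot|$. At a point $t\beta$ with $|\beta|=1$ and $t\ge\varepsilon$, the residual is $\varepsilon$ and the cut is $\langle\beta,z\rangle\le t-\varepsilon$.

Choose at least $c(\rho/\varepsilon)^{(d-1)/2}$ unit vectors at mutual distances at least $2\sqrt{\varepsilon/\rho}$. Visit all their multiples by $t=\rho$, then by $t=\rho-\varepsilon$, and so on while $t\ge\rho/2$. Each point satisfies all earlier cuts, and there are at least $c'(\rho/\varepsilon)^{(d+1)/2}$ points. $\square$

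## 4. Rates in dimensions two and three

We first sharpen Theorem 3.2 in the Euclidean plane.

**Theorem 4.1.** *Let $C$ be a closed convex subset of a Hilbert space $H$ with $\dim C\le2$. Let $T:C\to H$ be firmly nonexpansive with $F(T)\neq\emptyset$. For $\varepsilon>0$, put $R=d(u,F(T))/\varepsilon$. Then the scheme (2.1) satisfies*
$$\#\{n\ge2:\|x_n-Tx_n\|\ge\sqrt{\delta_n}+\varepsilon\}\le cR\log(2+R)$$
*with an absolute constant $c$.*

*Proof.* Scale so that $\varepsilon=1$. Replace $u$ by its projection onto a plane containing $C$, and work in that plane. The numbers $R_n=|u-\bar x_n|$ are nondecreasing and at most $R$.

For each counted $n$, (3.2) gives a unit vector $v_n$ in the plane with $\langle v_n,z-\bar x_n\rangle\le-1$ on $C_{n+1}$. Hence
$$1\le|\bar x_{n+1}-\bar x_n|^2\le R_{n+1}^2-R_n^2.$$
We may therefore assume $R\ge1$ and, after discarding one index, $R_n\ge1$.

Put $g_n=(u-\bar x_n)/R_n$, so that $\langle g_n,z-\bar x_n\rangle\le0$ on $C_n$. Let $2\alpha_n$ be the angle between $g_n$ and $v_n$. It is less than $\pi$ because $C_{n+1}\ne\emptyset$.

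If $\alpha_n\le1/(8R)$, then $\langle g_n,\bar x_{n+1}-\bar x_n\rangle\le-3/4$, so $R_{n+1}\ge R_n+3/4$. This happens at most $2R$ times.

For each remaining index, let $Z_n$ be the set of points $\bar x_n+te$, where $R_n\le t\le(1+\alpha_n)R_n$ and $e$ is obtained by rotating $g_n$ towards $v_n$ through an angle in $[\alpha_n/2,\alpha_n]$. Such a vector has the form $e=\lambda g_n+\lambda'v_n$ with
$$\lambda\ge0,\qquad\lambda'\ge\frac{\sin(\alpha_n/2)}{\sin2\alpha_n}\ge\frac14.$$
It follows that
$$d(z,C_{n+1})\ge t+\tfrac14\ge d(z,C_n)+\tfrac14\qquad(z=\bar x_n+te\in Z_n).\tag{4.1}$$

The area of $Z_n$ is at least $\alpha_n^2R_n^2/2$, and on $Z_n$ we have
$$\alpha_nR_n/\pi\le|z-u|\le2\alpha_nR_n.$$
So $Z_n$ has measure at least $1/8$ for the measure $|z-u|^{-2}dz$. It lies in the annulus $1/(8\pi R)\le|z-u|\le\pi R$, whose measure is $2\pi\log(8\pi^2R^2)$.

On this annulus, $d(z,C_n)$ is nondecreasing in $n$ and at most $(\pi+1)R$. By (4.1), each point belongs to at most $4(\pi+1)R$ of the sets $Z_n$. Integration gives the result. $\square$

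The corresponding statement fails in dimension three.

**Theorem 4.2.** *For every $n$ there are a firmly nonexpansive mapping $T:\mathbb R^3\to\mathbb R^3$, a closed ball $C$ with $T(C)\subset C$, and points $u\notin F(T|_C)$ and $x_1\in C$, such that the exact method on $C$ satisfies*
$$\|x_k-Tx_k\|\ge c\,n^{-6/7}d(u,F(T|_C))\qquad(1\le k\le n+1),$$
*where $c>0$ is absolute.*

*Proof.* For $S\in\mathbb N$, put
$$m=4S+1,\qquad N=32m^6,\qquad \sigma=\frac1{32m^3},\qquad\kappa=\sqrt{1-\sigma^2}.$$
Regard $\beta_a=(-1)^ae^{i\pi a/m}$ as a vector in $\mathbb R^2$. This sequence runs through the $m$-th roots of unity with period $m$. Put $\psi_{ab}=1-\langle\beta_a,\beta_b\rangle$. Then $\psi_{ab}\ge8/m^2$ unless $m$ divides $a-b$.

Define the orthonormal vectors
$$\nu_a=(\sigma\beta_a,\kappa),\qquad \xi_a=(-\kappa\beta_a,\sigma).$$
Starting from $t_0=N$, define, for $0\le a\le N$ and $0\le s\le S$,
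$$z_{a,s}=t_a\nu_a+s\xi_a,\qquad t_{a+1}=\langle\nu_{a+1},z_{a,S}\rangle+\tfrac12.$$
The $\mathbb R^2$-component of $z_{a,s}$ is $R_{a,s}\beta_a$, where $R_{a,s}=\sigma t_a-\kappa s$. Direct computation gives
$$\langle\nu_a,z_{b,s}\rangle=t_b-\sigma\psi_{ab}R_{b,s},\qquad
\langle\xi_a,z_{b,s}\rangle=s+\kappa\psi_{ab}R_{b,s}.\tag{4.2}$$
By induction, for $a,b\le N$,
$$N\le t_a\le N+\tfrac a2,\quad \tfrac12m^3\le R_{a,s}\le\tfrac32m^3,\quad
\sigma\psi_{ab}R_{b,s}\le\tfrac3{32},\quad \tfrac14\le t_{a+1}-t_a\le\tfrac12.$$

List $z_{0,S}$ first, and then the points $z_{a,s}$ with $1\le a\le N$ in lexicographic order. At all listed points except the last, set
$$Tz_{a,s}=z_{a,s}+\tfrac12(\nu_a+\xi_a)\quad(s<S),\qquad Tz_{a,S}=z_{a,S}+\tfrac12\nu_{a+1}.$$
The corresponding cuts are
$$\langle\nu_a+\xi_a,z\rangle\ge t_a+s+1,\qquad \langle\nu_{a+1},z\rangle\ge t_{a+1}.$$
The point $z_*=(0,0,2N)$ satisfies all of them. We set $Tz_*=z_*$.

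*The list is generated by the method with $u=0$.* For $b>a$, (4.2) gives $\langle\nu_a,z_{b,s}\rangle\ge t_a$ and
$$\langle\nu_a+\xi_a,z_{b,s}\rangle\ge t_b+(\kappa-\sigma)\psi_{ab}R_{b,s}\ge t_a+S.$$
For the last inequality, use $\psi_{ab}\ge8/m^2$ if $\psi_{ab}\ne0$, and $t_b-t_a\ge m/4$ otherwise. The case $b=a$ is immediate, so every point satisfies all earlier cuts. Moreover,
$$z_{a,s}=(t_a-s)\nu_a+s(\nu_a+\xi_a)$$
is a nonnegative combination of the inward normals of earlier cuts that are active at this point. Hence it is the required projection of the origin.

*The mapping is firmly nonexpansive.* For two points $x,x'$, write $y=Tx$ and $w=2(Tx-x)$, and similarly $y',w'$. We must show that $\langle w-w',y'-y\rangle\ge0$. When $x'=z_*$, this is the cut inequality. Three cases remain.

- Let $x=z_{a,s}$ and $x'=z_{b,s'}$ with $s,s'<S$. The $\mathbb R^2$-components of $y,y'$ are $R\beta_a,R'\beta_b$ with $R,R'>0$. The expression equals $(\kappa-\sigma)(R+R')\psi_{ab}\ge0$.

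- Let $x=z_{a,s}$ with $s<S$, and let $x'=z_{b,S}$. We have $\langle\xi_a,y'\rangle\ge S$ and $\langle\xi_a,y\rangle\le S-1/2$. The $\mathbb R^2$-components of $y,y'$ have norm at most $2m^3$, so $|\langle\nu_a-\nu_{b+1},y'-y\rangle|\le8\sigma m^3=1/4$. The expression is at least $1/4$.

- Let $x=z_{a,S}$ and $x'=z_{b,S}$. The expression equals
$$\sigma R_{b,S}\langle\beta_{a+1}-\beta_{b+1},\beta_b\rangle+\sigma R_{a,S}\langle\beta_{b+1}-\beta_{a+1},\beta_a\rangle-\sigma^2\psi_{ab}.$$
Both inner products are nonnegative, since $\beta_{b+1}$ minimizes $\langle\cdot,\beta_b\rangle$ among the $m$-th roots of unity. Their sum is $2\cos(\pi/m)\psi_{ab}\ge\psi_{ab}$. So the expression is nonnegative.

Extend $T$ by Lemma 2.2, and let $C$ be a ball about $z_*$ containing the list. The first $N(S+1)\ge8m^7$ residuals are at least $1/2$, while $d(u,F(T|_C))\le64m^6$. Taking $S=\lceil n^{1/7}\rceil$ proves the theorem. $\square$

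## 5. Lower bounds in high dimensions

We shall repeat an entire run of the method along many generators of a cone. Each such repetition adds four dimensions.

Let $K\ge1$ and $S\in\mathbb N$, and let $X=Y\times\mathbb R$ be a Euclidean space. Consider an anchor $u\in X$, points $x_1,\dots,x_{L+1}\in X$, slopes $g_1,\dots,g_L\in X$, values $e_1,\dots,e_L\in\mathbb R$, and multipliers $\mu_{kj}\ge0$ for $j<k\le L+1$. Put
$$x_*=x_{L+1},\qquad \ell_j(x)=1+\langle g_j,x-x_j\rangle,$$
and write the last coordinate of $x_i$ as $Ss_i$. We call these data a *$K$-trajectory of size $S$ and length $L$* if the following hold for all indices for which the terms are defined.

- **(T1)** $\ell_j(x_k)\le0$ for $j<k$.
- **(T2)** $\langle x_k-u,x_i-x_k\rangle+\sum_{j<k}\mu_{kj}\ell_j(x_i)\ge0$.
- **(T3)** $|g_j|\le K$ and $e_k-e_j-\langle g_j,x_k-x_j\rangle\ge|g_j-g_k|^2/K$.
- **(T4)** $e_j\ge1$ and $e_j+\ell_j(x_*)\le1$.
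- **(T5)** $s_{L+1}=0$, and $1\le s_j\le K\min\{S,e_j\}$ for $j\le L$. Also $\ell_j(x_i)\le Ks_i$ and $|x_i-x_*|\le KSs_i$.
- **(T6)** $|u|,|x_i|\le KS^2$ and $\sum_j\mu_{kj}\le KS^3$.

The first four conditions make the data a run of the method.

**Lemma 5.1.** *Given a $K$-trajectory, identify $X$ with $X\times\{0\}\subset X\times\mathbb R$ and put $C=\operatorname{conv}\{x_i\}$. There is a polyhedral convex function on $X\times\mathbb R$ whose proximal mapping $T$ has the following properties. It fixes $x_*$, the exact method on $C$ with anchor $u$ generates $x_1,\dots,x_{L+1}$, and $|x_j-Tx_j|=1/(2K)$ for $j\le L$.*

*Proof.* Put $\varepsilon=1/(2K)$ and
$$a_j=\varepsilon\Big(\varepsilon g_j,\sqrt{1-\varepsilon^2|g_j|^2}\Big),\qquad y_j=x_j-a_j,$$
$$f(y)=\max\Big\{\varepsilon^2,\ \max_j\big(\varepsilon^2e_j+\langle a_j,y-y_j\rangle\big)\Big\}.$$
Then $|a_j|=\varepsilon$, and $\langle a_j,z-y_j\rangle=\varepsilon^2\ell_j(z)$ for $z\in X$. Since $|\varepsilon g_j|\le1/2$, we also have $|a_j-a_k|^2\le2\varepsilon^4|g_j-g_k|^2$. By (T3),
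$$\langle a_j,y_k-y_j\rangle=\varepsilon^2\langle g_j,x_k-x_j\rangle+\tfrac12|a_j-a_k|^2\le\varepsilon^2(e_k-e_j).$$
Together with $e_k\ge1$, this shows that $a_k\in\partial f(y_k)$. Hence $Tx_k=y_k$. By (T4), $x_*$ minimizes $f$, so $Tx_*=x_*$.

The cut at $x_j$ is $\ell_j\le0$. Thus (T1) gives $x_k\in C_k$. Condition (T2) extends by convexity from the points $x_i$ to all of $C$. It gives $\langle x_k-u,z-x_k\rangle\ge0$ for $z\in C_k$, so $x_k=P_{C_k}u$. $\square$

**Lemma 5.2.** *Suppose that $X$ contains a $K$-trajectory of size $S$ and length $L$, and put $S'=\lceil S^{4/3}\rceil$. Then a space of dimension $\dim X+4$ contains a $K'$-trajectory of size $S'$ and length at least $S'L$, where $K'$ depends only on $K$.*

*Proof.* Constants $c$ in this proof depend only on $K$. Note that $S\le S'\le S^2$. Put
$$N=2S',\qquad\kappa=\frac1{128K^3},\qquad A=4+K+\frac{4K^2}\kappa.$$

*Step 1: the cone.* Choose a power of two $m$ with $2K^2S\le m^2<8K^2S$, and take $\{\eta_a\}$ from Lemma 2.3. Let $\beta_a\in\mathbb R^3$ be the point of the upper unit hemisphere above $\eta_a/(2m)$. For $a,b\le S'$, put $\psi_{ab}=4m^2|\beta_a-\beta_b|^2$. This lies between $|\eta_a-\eta_b|^2$ and $2|\eta_a-\eta_b|^2$, so
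$$\psi_{ab}\le\min\{40|a-b|,\,32K^2S\},\qquad
\psi_{ab}\ge1\ \text{ if }0<|a-b|<2K^2S.\tag{5.1}$$

Let $Z=Y\times\mathbb R^4$. For $a\le S'$, define a linear isometry $\iota_a:X\to Z$, a linear map $\Lambda:Z\to X$ and a linear functional $w_a$ on $Z$ by
$$\iota_a(y,t)=\Big(y,\frac t{\sqrt2}(1,\beta_a)\Big),\qquad \Lambda(y,v)=(y,\sqrt2v_0),\qquad
w_a(y,v)=\frac{16m^2}{\sqrt2\,S}\langle v,(1,-\beta_a)\rangle.$$
Here $v_0$ is the first coordinate of $v$. For $S'<a\le N$, put $w_a(y,v)=\sqrt2v_0/S$ and $\psi_{ab}=1$. In all cases,
$$\Lambda\iota_b=I,\qquad w_a(\iota_bx_i)=s_i\psi_{ab},\qquad|\nabla w_a|\le c.$$
For $a,b\le S'$, we also have $|\nabla w_a-\nabla w_b|^2\le c\,\psi_{ab}$ and
$$\langle\iota_ax_k-\Lambda^*u,\ \iota_bx_i-\iota_ax_k\rangle
=\langle x_k-u,x_i-x_k\rangle-\frac{S^2s_ks_i\psi_{ab}}{16m^2}.\tag{5.2}$$
The point $h_*=\iota_ax_*$ does not depend on $a$.

*Step 2: the time coordinate.* Let $G$ satisfy $G'(\tau)=\frac12+\frac\tau{4N}$. Starting from $\tau_{N+1}=0$, define $\tau_a>\tau_{a+1}$ by
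$$G'(\tau_a)(\tau_a-\tau_{a+1})=1.$$
Then $\tau_1\le2N$, $\frac12\le G'\le1$ on $[0,\tau_1]$, and $1\le\tau_a-\tau_{a+1}\le2$. Normalize $G$ by $G(\tau_N)=1$. For $\tau\ge\tau_N$ we obtain
$$G(\tau)\ge\max\{1,\tau/2\},\qquad G(\tau)-\tau G'(\tau)\le0.\tag{5.3}$$

*Step 3: the new data.* We work in $Z\times\mathbb R$ with anchor $u'=(\Lambda^*u,AS'^2)$. A row $(h,\tau,g,e)$ of the following table represents the point $(h,S'\tau)$, with slope $(g,G'(\tau)/S')$ and value $e+G(\tau)$.

| Point | $h$ | $\tau$ | $g$ | $e$ |
|---|---|---|---|---|
| $z_a$, for $a\le N$ | $h_*$ | $\tau_a$ | $(\kappa/S)\nabla w_a$ | $0$ |
| $z_{a,j}$, for $a\le S'$, $j\le L$ | $\iota_ax_j$ | $\tau_{a+1}$ | $\Lambda^*g_j-K\nabla w_a$ | $e_j-\frac12$ |

The terminal point is $z_{N+1}=(h_*,0)$. List $z_1,\dots,z_{N+1}$ in order, and insert $z_{a,1},\dots,z_{a,L}$ after $z_a$ for each $a\le S'$. The length exceeds $S'L$. It is convenient to write $z_{a,L+1}=z_{a+1}$. The affine functions associated with $z_a$ and $z_{a,j}$ are
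$$\begin{aligned}
\ell'_a&=(\kappa/S)w_a(h)+G'(\tau_a)(\tau-\tau_{a+1}),\\
\ell'_{a,j}&=\ell_j(\Lambda h)-Kw_a(h)+G'(\tau_{a+1})(\tau-\tau_{a+1}).
\end{aligned}$$

*Step 4: verification of (T1).* Both functions are nonpositive at $z_b$ for $b>a$, and at the later points $z_{a,i}$. At $z_{b,i}$ with $b>a$, their time terms are at most $-(b-a)/2$. By (5.1) and (T5),
$$(\kappa/S)s_i\psi_{ab}\le40\kappa K(b-a)\le(b-a)/2,$$
so $\ell'_a(z_{b,i})\le0$.

If $b-a<2K^2S$, then $\ell_j(x_i)\le Ks_i\le Ks_i\psi_{ab}$. Otherwise $\ell_j(x_i)\le K^2S\le(b-a)/2$. In either case $\ell'_{a,j}(z_{b,i})\le0$.

*Step 5: verification of (T2).* Every listed point has $h=\iota_bx_i$ for some $b\le S'$ and $i\le L+1$. We test (T2) at such a point.

Consider first $z_{a,k}$, where $k\le L+1$. Put $\bar\mu=\sum_j\mu_{kj}$. Give $\ell'_{a,j}$ the multiplier $\mu_{kj}$, and give $\ell'_a$ the multiplier $M$ defined by
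$$MG'(\tau_a)+\bar\mu G'(\tau_{a+1})=S'^2(AS'-\tau_{a+1}).\tag{5.4}$$
All other multipliers are zero. Since $S'^3\ge S^4$, we have
$$4K^2S^4/\kappa\le M\le2AS'^3.$$
By (5.4), the time terms in (T2) cancel. By (5.2) and the old condition (T2), what remains is at least
$$s_i\psi_{ab}\Big(\frac{M\kappa}S-K\bar\mu-\frac{S^2s_k}{16m^2}\Big)
\ge s_i\psi_{ab}(4K^2-K^2-K)S^3\ge0.$$

For $z_{a+1}$ with $a>S'$, use only $\ell'_a$, with $M$ given by (5.4) for $\bar\mu=0$. The expression in (T2) is
$$\langle x_*-u,x_i-x_*\rangle+\frac{M\kappa}Ss_i\ge(-2K^2+4K^2)S^3s_i\ge0.$$

For $z_1$, no multipliers are needed. Every other point has $\tau\le\tau_1-1$, so the expression there is at least $-4K^2S^4+(A-4)S'^3\ge0$.

*Step 6: verification of (T3).* All slopes have norm at most $c$. For two distinct rows $(h,\tau,g,e)$ and $(\tilde h,\tilde\tau,\tilde g,\tilde e)$, the left side of the inequality in (T3) is
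$$B+\frac{(\tilde\tau-\tau)^2}{8N},\qquad\text{where }B=\tilde e-e-\langle g,\tilde h-h\rangle.$$
The time term controls the squared difference of the last coordinates of the slopes. The following cases show that $B\ge0$ and that $|g-\tilde g|^2$ is also controlled.

- From $z_a$ to $z_b$, we have $B=0$ and $|g-\tilde g|^2\le c/S^2$. The time term is at least $1/(8N)\ge1/(16S^2)$.
- From $z_{a,j}$ to $z_{b,i}$, we have $B\ge|g_j-g_i|^2/K+Ks_i\psi_{ab}\ge|g-\tilde g|^2/c$.
- From $z_a$ to $z_{b,i}$, we have $B=e_i-\frac12-(\kappa/S)s_i\psi_{ab}\ge\frac34e_i-\frac12\ge\frac14$.
- From $z_{b,i}$ to $z_a$, we have $B=\frac32-e_i-\ell_i(x_*)\ge\frac12$.

*Step 7: the remaining conditions.* By (5.3), each new value is at least $\max\{1,\tau/2\}$. The sum of a new value and the associated affine function at $z_{N+1}$ is
$$1+\big(G(\tau)-\tau G'(\tau)\big)+\big(e+\langle g,h_*-h\rangle\big).$$
Both brackets are nonpositive, by (5.3) and the old condition (T4). This proves (T4).

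In (T5), the time $\tau$ plays the role of $s_i$. It lies in $[1,4S']$ except at the terminal point. At $z_b$, every new affine function is at most $\tau_b$, and $|z_b-z_{N+1}|=S'\tau_b$. At $z_{b,i}$ we have $\tau\ge S'\ge S$. There, every new affine function is at most $\tau+cS$, and the distance to $z_{N+1}$ is at most $2KS^2+S'\tau$. This proves (T5).

Finally, the points and the anchor have norm at most $cS'^2$, and $M+\bar\mu\le cS'^3$. This proves (T6). $\square$

**Theorem 5.3.** *For all $d,n\in\mathbb N$, there are a polytope $C\subset\mathbb R^{d+1}$ with $\dim C\le d$, a restriction $T:C\to\mathbb R^{d+1}$ of a proximal mapping with $F(T)\ne\emptyset$, and an anchor $u\notin F(T)$, such that the exact method started at $x_1=P_Cu$ satisfies*
$$\|x_k-Tx_k\|\ge c\,n^{-1/\underline p_d}\,d(u,F(T))\qquad(1\le k\le n+1).$$
*The constant $c>0$ depends only on $d$.*

*Proof.* For $S\in\mathbb N$, take $X=\mathbb R$, $L=S$, $u=S^2$, and
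$$s_i=S+1-i,\qquad g_j=1/S,\qquad e_j=s_j,\qquad\mu_{k,k-1}=S^2(S-s_k),$$
with all other multipliers zero. Then $\ell_j(x_i)=1+s_i-s_j$. The inequality (T2) and the second inequality in (T3) hold with equality, and the other conditions are immediate. So this is a $1$-trajectory of size $S$.

Put $l=\lfloor(d-1)/4\rfloor$ and $\theta=(4/3)^l$, and apply Lemma 5.2 a total of $l$ times. The result is a $K$-trajectory in dimension $4l+1\le d$, with $K$ depending only on $d$. Its size is at most $c'S^\theta$, and its length is at least
$$\prod_{i=0}^lS^{(4/3)^i}=S^{4\theta-3}.$$
Apply Lemma 5.1. All the residuals along the trajectory equal $1/(2K)$, while (T6) gives
$$d(u,F(T))\le|u-x_*|\le c''S^{2\theta}.$$
We have $u\notin F(T)$, since $x_1=P_Cu$ is not a fixed point. Take $S=\lceil(n+1)^{1/(4\theta-3)}\rceil$. The result follows from $(4\theta-3)/(2\theta)=\underline p_d$. $\square$

## 6. Deduced results

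We begin by assembling the theorem stated in the introduction.

*Proof of Theorem 1.2.* For the upper bounds, apply Theorem 4.1 and Theorem 3.2, the latter with $q=2$ and $\gamma=1$, to $\varepsilon=\min_{2\le k\le n+1}r_k$ whenever this is positive. The lower bounds in (2) and (3) are Theorems 4.2 and 5.3. For the lower bound in (1), take $C=[0,n+1]$, $Tx=\max\{x-1,0\}$ and $u=x_1=n+1$. The first $n+1$ residuals then equal one. $\square$

Next, we obtain a quantitative form of the residual estimate in Theorem 1.1, which also improves the exponent in (1.1).

**Corollary 6.1.** *In Theorem 1.1, suppose that $\dim C\le d$, and let $s>2-3^{1-d}$. Then, for arbitrary errors $\delta_n\geq 0$,*
$$\sum_{n\ge2}\big(\|x_n-Tx_n\|-\sqrt{\delta_n}\big)_+^{\,s}\le c\,d(u,F(T))^s,$$
*where $c$ depends only on $d$ and $s$. Even without errors, no such estimate holds for $0<s<\underline p_d$, or for $0<s<7/6$ when $d\ge3$.*

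*Proof.* By Theorem 3.2, the $k$-th largest of the numbers $(r_n-\sqrt{\delta_n})_+$, $n\ge2$, is at most $c\,d(u,F(T))k^{-1/\overline p_d}$. Summing gives the estimate. The last assertion follows from Theorems 4.2 and 5.3. $\square$

Finally, let $E$ be a smooth and strictly convex space of dimension $d$, and let $A\subset E\times E^*$ be maximal monotone. For $\lambda>0$, the resolvent $P_\lambda=(I+\lambda J^{-1}A)^{-1}$ is of type (P), with fixed point set $A^{-1}0$; see [2]. Since $\lambda^{-1}J(x-P_\lambda x)\in AP_\lambda x$, Theorem 3.2 gives the following result.

**Theorem 6.2.** *In this setting, suppose that $A^{-1}0\ne\emptyset$ and that $C=\overline{D(A)}$ satisfies (2.4). Generate $\{x_n\}$ by (2.1) with $T=P_\lambda$, and define $p<q$, $\rho_n$ and $D$ as in Theorem 3.2. Then, for every $\varepsilon>0$,*
$$d(0,AP_\lambda x_n)<\frac{\rho_n+\varepsilon}\lambda$$
*for all but at most $c(D/\varepsilon)^p$ indices $n\ge2$, where $c$ depends only on $d$ and $q$.*
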